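# Tiered Duels: Smoothed Pessimism and the Weak Regret of Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dueling bandit with weak regret, the learner compares two of $K$ arms and pays only for the better one. Bounded weak regret is possible when a Condorcet winner exists. Its optimal size was known only as a function of the winner's smallest gap, and only when that gap is not too small. We treat the two sides of a duel as two tiers. One side explores with Tsallis-INF. The other exploits the same data, with the explorer's probabilities raised to the power $3/2$. This gives weak regret $O(\sum_i1/\Delta_i)$, which improves the previous bounds by up to a factor $\sqrt K$. For a known horizon $T$, the same run also has strong regret $O(\sum_i\log T/\Delta_i)$. Adding sequential tests gives one parameter-free algorithm that is minimax optimal for equal gaps, including the small-gap regime left open by Saad et al. (2024). Along the way we obtain a best-of-both-worlds algorithm for decoupled bandits with stochastic regret $O(\sum_i1/\Delta_i)$.

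## 1 Introduction

Many systems learn by showing two items and recording which one the user prefers. A recommender may display two products, and an assistant may offer two answers. Often the user is satisfied if either item is good. *Weak regret* models this by charging only for the better item, while *strong regret* charges for both (Yue et al., 2012).

Suppose that one arm, the Condorcet winner, beats each other arm $i$ with probability $\frac12+\Delta_i$. No transitivity is assumed. Write $Z=\sum_i1/\Delta_i$. In terms of these gaps, the optimal strong regret is of order $Z\log T$ (Komiyama et al., 2015; Saha and Gaillard, 2022).

Weak regret can be bounded in $T$ (Chen and Frazier, 2017), but its size is less well understood. Saad et al. (2024) gave two algorithms, with bounds of order

$$\sqrt{\frac{KZ}{\Delta_{\min}}}\qquad\text{and}\qquad K\log\Big(\frac K{\Delta_{\min}}\Big)\sum_i\frac{\Delta_i}{\sigma_i^2},\tag{1}$$

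where $\sigma_i$ is the largest margin by which arm $i$ loses to any arm. They proved that $K/\Delta_{\min}$ is the optimal rate when $\Delta_{\min}$ is not negligible relative to the other margins. This leaves unequal gaps and small gaps unresolved.

> **How small can the weak regret be, and can it be that small while the strong regret stays optimal?**

We start from the tiered framework of Huang et al. (2022). They show that a pessimistic policy, trained on the data of a low-regret explorer, has constant regret. The reason is that the explorer's data cover good actions, and pessimism selects well-covered actions. A duel has room for both policies. However, their UCB/LCB pair needs arms with fixed means, whereas the outcome of a duel depends on the opponent. We therefore need a form of pessimism that tolerates adversarial losses.

Our **first contribution** is a pair of lower bounds (Sec. 3). One applies to every profile of gaps, and the other covers the small-gap regime.

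Our **second contribution** is a smoothed pessimistic rule that runs on top of Tsallis-INF (Sec. 4.1). In duels it gives weak regret $O(Z)$ together with strong regret $O(Z\log T)$ (Sec. 4.2.1).

Our **third contribution** is a variant that also uses duels between suboptimal arms (Sec. 4.2.2). Suppose all gaps equal $\Delta$ and every suboptimal arm loses to some arm by at least $\sigma\ge\max\{\Delta,e^{-K}\}$. We show that the minimax weak regret is then

$$\Theta\big(\min\{K/\Delta,\;K^2\Delta/\sigma^2\}\big).$$

**Closest Related Work.** Saad et al. (2024) already connect weak regret with the decoupled bandits of Avner et al. (2012) and Rouyer and Seldin (2020). Rouyer and Seldin compute an exploitation distribution $p$ with a preset learning rate and then explore with $q\propto p^{2/3}$. We use the same relation in the opposite direction, as the tiered view suggests: $q$ is a standard low-regret explorer and $p$ is derived from it. The resulting $p$ follows a non-separable regularizer that adapts to the number of arms still in contention. This removes the explicit factor $K$ from the first bound in (1). Appx. A gives further credits.

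## 2 Preliminary and Problem Formulation

**Dueling Bandits.** There are $K\ge2$ arms and an unknown skew-symmetric matrix $G\in[-\frac12,\frac12]^{K\times K}$. In round $t$ the learner picks arms $I_t,J_t$, possibly equal. It observes $x_t=\mathbb I[I_t\text{ beats }J_t]$, which has conditional mean $\frac12+G_{I_tJ_t}$.

**Gaps and Margins.** We assume that an arm $\star$ has $\Delta_i:=G_{\star i}>0$ for all $i\ne\star$, and we put $\Delta_\star=0$. Define

$$Z=\sum_{i\ne\star}\frac1{\Delta_i},\qquad\Delta_{\min}=\min_{i\ne\star}\Delta_i,\qquad\rho(u)=\sum_iu_i\Delta_i .$$

For $i\ne\star$, let $\sigma_{i,1}\ge\sigma_{i,2}\ge\cdots$ be the numbers $\max\{G_{ji},0\}$, $j\in[K]$, in decreasing order. Put

$$\sigma_i=\sigma_{i,1}\ge\Delta_i,\qquad\sigma_{\min}=\min_{i\ne\star}\sigma_i,\qquad\omega_i=\max_s\,s\,\sigma_{i,s}^2 .$$

Let $\mathcal C(\Delta,\sigma,s)$ be the class of instances with $\Delta_i=\Delta$ and $\sigma_{i,s}\ge\sigma$ for all $i\neq\star$.

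**Definition 2.1 (Weak and Strong Regret).**

$$R^{\rm w}_T=\mathbb E\sum_{t\le T}\min\{\Delta_{I_t},\Delta_{J_t}\},\qquad R^{\rm s}_T=\mathbb E\sum_{t\le T}\frac{\Delta_{I_t}+\Delta_{J_t}}2 .$$

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide only universal constants. We write $\|u\|_{2/3}=(\sum_iu_i^{2/3})^{3/2}$.

## 3 Lower Bounds of Weak Regret

Both theorems are proved in Appx. B. The algorithm may know all the parameters in their statements.

**Theorem 3.1 (Arbitrary Gaps).** Let $0<\delta_1\le\dots\le\delta_{K-1}\le\frac14$, $2\le m\le K-1$ and $T\ge K/\delta_1^2$. For every algorithm there is an instance whose sorted gaps are exactly $(\delta_j)$ and on which

$$R^{\rm w}_T\gtrsim m\,\delta_{\lceil m/2\rceil}/\delta_m^2 .$$

To compare this with $Z$, let $M=\max_{j\ge1}j/\delta_j$, so that $Z\le M(1+\ln K)$. Suppose the maximum is attained at some $m\ge2$, as it is whenever $\delta_2\le2\delta_1$. Maximality gives $\delta_{\lceil m/2\rceil}\ge\delta_m/2$, and hence

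$$R^{\rm w}_T\gtrsim M\ge Z/(1+\ln K).\tag{2}$$

Some condition of this kind is needed, since with two arms the weak regret can be zero.

**Theorem 3.2 (Small Gaps).** Let $K\ge32$, $1\le s\le K/8$, $0<\Delta\le\sigma\le\frac14$ and $T\ge K/\Delta^2$. For every algorithm there is an instance in $\mathcal C(\Delta,\sigma,s)$ on which

$$R^{\rm w}_T\gtrsim\min\Big\{\frac K\Delta,\ \frac{K^2\Delta}{s\sigma^2}\Big\}.$$

## 4 Smoothed Pessimism and Constant Regret

### 4.1 Warm-Up: Two Tiers under Adversarial Losses

We first consider a general protocol with a filtration $(\mathcal F_t)$. Round $t$ has a mean loss vector $\ell_t\in[0,1]^K$ and a nonempty active set $A_t\subseteq A_{t-1}$, both $\mathcal F_{t-1}$-measurable. Until Sec. 4.2.2, all arms are active.

**Algorithm 1 (Tsallis Exploration, Smoothed Pessimistic Exploitation).** Set $L_1=0$ and $\gamma_t=5\sqrt t$. In round $t$:

1. *Explorer.* For $i\in A_t$, set $q_{t,i}=\gamma_t^2/(L_{t,i}-\lambda_t)^2$. Here $\lambda_t<\min_{i\in A_t}L_{t,i}$ is the unique value for which these numbers sum to one. Inactive arms get probability zero.
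2. *Exploiter.* Set $p_{t,i}=q_{t,i}^{3/2}\big/\sum_jq_{t,j}^{3/2}$.
3. Draw $J_t\sim q_t$ and observe $x_t\in[0,1]$ with $\mathbb E[x_t\mid\mathcal F_{t-1},J_t]=\ell_{t,J_t}$.
4. Set $L_{t+1}=L_t+(x_t/q_{t,J_t})\,e_{J_t}$.

The explorer is Tsallis-INF (Zimmert and Seldin, 2021). One may read $d_i=\gamma_t/\sqrt{q_{t,i}}$ as a confidence width for $L_{t,i}$. The explorer equalizes the optimistic estimates $L_{t,i}-d_i=\lambda_t$. The pessimistic estimates are then $\lambda_t+2d_i$, so exact pessimism would choose the best-covered arm. An adversary can exploit such a deterministic choice, so we smooth it to $p_{t,i}\propto d_i^{-3}$.

**Theorem 4.1 (Regret and Coverage).** Let $\tau\ge1$ be a bounded stopping time, and let arm $k$ belong to $A_t$ for all $t\le\tau$. Then

$$\mathbb E\sum_{t\le\tau}\langle p_t-e_k,\ell_t\rangle\le11\,\mathbb E\sum_{t\le\tau}\frac{\|p_t\|_{2/3}-1}{\sqrt t},\tag{3}$$

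$$\mathbb E\sum_{t\le\tau}\langle q_t-e_k,\ell_t\rangle\le11\,\mathbb E\sum_{t\le\tau}\frac{\sum_i\sqrt{q_{t,i}}-1}{\sqrt t}.\tag{4}$$

Both right-hand sides are at most $22\sqrt{|A_1|\,\mathbb E\tau}$ when $A_1$ is fixed.

Inequality (4) is a standard bound for Tsallis-INF, while (3) is new. Since $\|p_t\|_{2/3}=\sum_ip_{t,i}/\sqrt{q_{t,i}}$, it charges the exploiter for the uncertainty of the arms that it actually plays.

**Proof Sketch.** The explorer's normalizing constant satisfies $\lambda_t=\min_u\{\langle u,L_t\rangle-\gamma_t\|u\|_{2/3}\}$ over distributions $u$ on $A_t$, and the minimizer is $p_t$. Thus $\lambda_t$ is a potential function for the exploiter. Appx. C bounds its increments.

**Lemma 4.2 (Summing over Accuracy Levels).** For all distributions $p_1,p_2,\dots$ on $[K]$ and all $\kappa>0$,

$$\sum_{t\ge1}\Big[\kappa\,\frac{\|p_t\|_{2/3}-1}{\sqrt t}-\rho(p_t)\Big]_+\le156\,\kappa^2Z .$$

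The proof, also in Appx. C, is a continuous version of the argument of Huang et al. (2022). In their analysis, accuracy $x$ is reached after about $\sum_i\max\{\Delta_i,x\}^{-2}$ rounds, up to a logarithm. The integral of this quantity over $x$ is $2Z$.

In a decoupled bandit, the learner observes the loss of $J_t$ but pays that of an arm drawn from $p_t$. Let $R$ be its pseudo-regret.

**Corollary 4.3 (Decoupled Bandits).** Algorithm 1 always has $R\le22\sqrt{KT}$. Suppose also that $R\ge\mathbb E\sum_{t\le T}\rho(p_t)-C$, for some $C\ge0$ and some gap vector with exactly one zero. Then $R\lesssim Z+\sqrt{CZ}$. In particular, $R\lesssim Z$ for stochastic losses with a unique best arm.

*Proof.* The first claim is part of Thm. 4.1. For $\varepsilon\in(0,1]$, write $R=(1+\varepsilon)R-\varepsilon R$. Bound the first term by (3) and the second by the assumption. Lemma 4.2 with $\kappa=22/\varepsilon$ gives $R\le156\cdot22^2Z/\varepsilon+\varepsilon C$. Optimize over $\varepsilon$. ∎

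### 4.2 Constant Weak Regret in Dueling Bandits

#### 4.2.1 Weak and Strong Regret Together

**Algorithm 2 (Tiered Duels).** Fix $a\in[0,1]$ and run Algorithm 1. In round $t$, draw $I_t\sim r_t:=(1-a)p_t+aq_t$ independently of $J_t$. Play the duel $(I_t,J_t)$ and use $x_t=\mathbb I[I_t\text{ beats }J_t]$.

**Theorem 4.4.** On every instance, Algorithm 2 satisfies the following.

(i) With $a=1/(1+\ln T)$,
$$R^{\rm w}_T\lesssim\min\{Z,\sqrt{KT}\},\qquad R^{\rm s}_T\lesssim Z(1+\ln T).$$

(ii) With $a=0$, for all $T$ at once,
$$R^{\rm w}_T\lesssim\min\{Z,\sqrt{KT}\},\qquad R^{\rm s}_T\lesssim Z\ln T+Z/\Delta_{\min}.$$

**Proof Sketch.** The distribution $r_t$ ties against itself and loses to $\star$ by $\rho(r_t)$. So the regret controlled by Thm. 4.1 equals $\mathbb E\sum_t\rho(r_t)$, which dominates the weak regret. Lemma 4.2 turns the resulting inequality into a constant bound. The details are in Appx. D.

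#### 4.2.2 Using Duels between Suboptimal Arms

An arm that nearly ties with the winner may lose clearly to another arm. To benefit from this, we give each arm a test that searches for such an opponent.

**The Test of Arm $i$.** A *subtest* on a set $B\subseteq[K]$ runs its own copy of the explorer on $B$, always dueling against $i$. Its score after $n$ duels is $S(n)=\sum_{t\le n}(\frac12-\mathbb I[i\text{ wins duel }t])$. It rejects as soon as

$$S(n)>b(n):=\sqrt{2n\ln\big(K\log_2(4n)\big)} .$$

Order the arms uniformly at random and put $D=\lceil\log_2K\rceil$. For $d=1,\dots,D$, let $B_d$ consist of the first $\min\{2^d,K\}$ arms. Odd calls to the test advance the subtest on $B_D=[K]$ by one duel. Even calls advance the subtests on $B_1,\dots,B_D$ in turn. The test rejects when any subtest does.

Let $\tau_i$ be the number of calls until rejection, and define

$$\theta_i=\min\Big\{\frac1{\sigma_i^2},\frac{\ln^2K}{\omega_i}\Big\},\qquad\iota=1+\frac{\ln\ln(e/\sigma_{\min})}{\ln K}.$$

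Note that $\iota=O(1)$ whenever $\sigma_{\min}\ge e^{-K}$.

**Lemma 4.5 (Property of the Test).** We have $\Pr(\tau_\star<\infty)\le1/K$, and $\mathbb E\tau_i\lesssim\iota K\theta_i$ for $i\ne\star$.

**Algorithm 3 (Tiered Duels with Tests).** Start with all arms active and repeat:

1. Play one round of Algorithm 2 with $a=0$ on the active set. Let $I$ be the exploiter's arm.
2. Call the test of $I$ once. If it rejects, deactivate $I$.
3. If no arm is active, discard all data and start again.

**Theorem 4.6.** On every instance and for all $T$, Algorithm 3 satisfies

$$R^{\rm w}_T\lesssim\iota\,\min\Big\{Z,\ K\sum_{i\ne\star}\Delta_i\theta_i\Big\}.$$

Both results are proved in Appx. D. On $\mathcal C(\Delta,\sigma,s)$ we have $\sigma_i\ge\sigma$ and $\omega_i\ge s\sigma^2$. Thms. 3.2 and 4.6 therefore give the following.

**Corollary 4.7 (Minimax Weak Regret).** Assume the conditions of Thm. 3.2 and $\sigma\ge e^{-K}$. The minimax weak regret on $\mathcal C(\Delta,\sigma,1)$ is

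$$\Theta\big(\min\{K/\Delta,\ K^2\Delta/\sigma^2\}\big).$$

On $\mathcal C(\Delta,\sigma,s)$ it is $\min\{K/\Delta,K^2\Delta/(s\sigma^2)\}$ up to a factor $O(\ln^2K)$. Algorithm 3 attains these rates without knowing $\Delta$, $\sigma$, $s$ or $T$.

#### 4.2.3 Interpretation of Results

Since $Z\le K/\Delta_{\min}$, Thm. 4.4 is never worse in order than the first bound in (1). When $\iota=O(1)$, Thm. 4.6 improves on both bounds with a single algorithm.

The gain can be polynomial. Take two gaps equal to $1/K$ and all others equal to $1/4$. The bounds in (1) are then of order $K^{3/2}$ and at least $K^2$. Ours is $O(K)$, which matches Thm. 3.1 with $m=2$.

More generally, Thm. 3.1 shows that $Z$ is the optimal order for the profiles $\delta_j\propto j^\alpha$ with any fixed $\alpha\ge0$ other than $1$. Take $m=K-1$ if $\alpha<1$ and $m=2$ if $\alpha>1$; the constants depend on $\alpha$. We do not claim exact optimality for every profile. The lower bound (2) can be smaller than $Z$ by a factor $\ln K$, and it excludes profiles dominated by one isolated smallest gap.

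## 5 Conclusion

Giving one side of a duel to an explorer and the other to a pessimistic user of its data yields weak regret $O(Z)$, with no loss in the order of the strong regret. With sequential tests, it also determines the minimax weak regret for equal gaps in both regimes.

Three questions remain. **(i)** Can $Z$ be replaced by $\max_jj/\delta_j$? **(ii)** Can the term $Z/\Delta_{\min}$ in the strong regret be removed when the horizon is unknown? **(iii)** Does smoothed pessimism extend to comparisons of trajectories in MDPs?

## References

- J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.
- O. Avner, S. Mannor, O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. ICML 2012.
- B. Chen, P. Frazier. Dueling bandits with weak regret. ICML 2017.
- J. Huang, L. Zhao, T. Qin, W. Chen, N. Jiang, T.-Y. Liu. Tiered reinforcement learning: pessimism in the face of uncertainty and constant regret. NeurIPS 2022.
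- T. Jin, J. Liu, H. Luo. Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. NeurIPS 2023.
- J. Katz-Samuels, K. Jamieson. The true sample complexity of identifying good arms. AISTATS 2020.
- C. Kim, J. Lee, M. Oh. Follow-the-perturbed-leader for decoupled bandits: best-of-both-worlds and practicality. ICML 2026.
- J. Komiyama, J. Honda, H. Kashima, H. Nakagawa. Regret lower bound and optimal algorithm in dueling bandit problem. COLT 2015.
- C. Rouyer, Y. Seldin. Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. COLT 2020.
- E. M. Saad, A. Carpentier, T. Kocák, N. Verzelen. On weak regret analysis for dueling bandits. NeurIPS 2024.
- E. M. Saad, V. Thuot, N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.
- A. Saha, P. Gaillard. Versatile dueling bandits. ICML 2022.
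- P. Wang, Y.-X. Ding. Tree-guided identify-then-exploit. arXiv:2606.01799, 2026.
- Y. Yue, J. Broder, R. Kleinberg, T. Joachims. The K-armed dueling bandits problem. JCSS 2012.
- J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR 2021.

## A Detailed Related Work

**Dueling Bandits.** The use of skew-symmetry to obtain a self-bounding regret inequality follows Saha and Gaillard (2022) and Saad et al. (2024). Running a bandit algorithm to find an arm's strongest opponent is the idea behind the second bound in (1). Random subsets of growing size follow Katz-Samuels and Jamieson (2020).

Saad, Thuot and Verzelen (2026) identify the role of the quantities $s\sigma_{i,s}^2$ in the sample complexity of finding the winner. That objective counts all duels equally, whereas weak regret weights them by their gaps. Wang and Ding (2026) study binary weak and strong regret, with objective-specific instantiations of their method.

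**Decoupled and Tiered Bandits.** For stochastic losses, Rouyer and Seldin (2020) and Kim et al. (2026) obtain $O(K/\Delta_{\min})$, with refinements of order at least $\sqrt{KZ/\Delta_{\min}}$. Jin et al. (2023) obtain $O((K\sum_i\Delta_i^{-2})^{1/2})$ and also allow several optimal arms, which we do not. Each of these quantities is at least $Z$. The bandit bound of Huang et al. (2022) is $Z$ times a logarithm and needs i.i.d. rewards.

Tracking the normalizing constant goes back to Audibert and Bubeck (2009). We use the self-bounding method as in Zimmert and Seldin (2021).

## B Lower Bounds

We use the chain rule for KL divergence, Pinsker's inequality, and the bound $\mathrm{kl}(x,y)\le\frac{16}3(x-y)^2$ for $y\in[\frac14,\frac34]$. Each proof bounds the average regret over a random instance, which suffices.

### B.1 Proof of Theorem 3.1

Label the arms $0,\dots,K-1$. Give arms $0,\dots,m$ the ranks $0,\dots,m$ in uniformly random order, and give each arm $j>m$ rank $j$. Define the instance as follows:

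- The arm of rank $0$ beats the arm of rank $j$ by $\delta_j$.
- Each of the arms $0,\dots,m$ beats each arm $j>m$ by $\delta_j$.
- All other duels are fair.

Let $P$ be the joint law of the ranks and the history. Define $P_0$ in the same way, except that all duels within $\{0,\dots,m\}$ are fair. Under $P_0$, the history is independent of the ranks.

Let $E_t$ be the event that both arms of round $t$ have rank at least $\lceil m/2\rceil$. With $g=\lfloor m/2\rfloor+1$,

$$P_0(E_t)\ge\frac{g(g-1)}{(m+1)m}\ge\frac16 .$$

The two laws differ only in duels involving rank $0$, and there by at most $\delta_m$. Under $P_0$, each duel involves rank $0$ with probability at most $2/(m+1)$. So, up to the choice of the $t$-th pair,

$$\mathrm{KL}(P_0\|P)\le\frac{32(t-1)\delta_m^2}{3(m+1)} .$$

If $t-1\le(m+1)/(768\delta_m^2)$, this is at most $1/72$, and so $P(E_t)\ge\frac16-\frac1{12}$. There are at least $(m+1)/(768\delta_m^2)$ such rounds, all within the horizon. Each contributes at least $\delta_{\lceil m/2\rceil}/12$ to the regret. ∎

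### B.2 Proof of Theorem 3.2

**Step 1: Construction.** Split the arms into sets $X$ and $Y$ with $|X|=\lfloor K/2\rfloor\ge16$. Arrange $Y$ in a cycle and let each of its arms lose by $\sigma$ to the next $s$ arms. This is consistent because $2s<|Y|$. For each $i\in X$, independently draw a uniform $s$-subset $f(i)\subseteq Y$, whose members beat $i$ by $\sigma$. All other duels are fair.

Let $P_0$ be the joint law of $f$ and the history. For $k\in X$, obtain $P_k$ by changing only the duels of $k$, so that $k$ beats every other arm by $\Delta$. Every instance under $P_k$ lies in $\mathcal C(\Delta,\sigma,s)$.

**Step 2: Choice of the winner.** Put

$$u=\frac3{128(\Delta^2+8s\sigma^2/K)},\qquad n=1+\lfloor u\rfloor,\qquad T_0=\lfloor|X|n/8\rfloor .$$

Then $2n\le T_0\le T$ and $T_0\ge|X|u/16$. Let $N_k$ count the duels involving $k$ in the first $T_0$ rounds. Since $\sum_kN_k\le2T_0$, some $k\in X$ has $P_0(N_k\ge n)\le\frac14$.

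**Step 3: Change of measure.** Stop just before the outcome of the $n$-th duel of $k$, or after round $T_0$ if that comes first. The stopped history determines the event $\{N_k\ge n\}$, and it contains at most $u$ outcomes involving $k$.

Under $P_k$, the history is independent of $f(k)$. In expectation, therefore, at most $2us/K$ of these outcomes are against $f(k)$. For those, the two laws differ by $\Delta+\sigma\le2\sigma$, and for the others by at most $\Delta$. Hence

$$\mathrm{KL}(P_k\|P_0)\le\tfrac{16}3\,u\,(\Delta^2+8s\sigma^2/K)=\tfrac18 .$$

It follows that $P_k(N_k<n)\ge\frac12$. Every duel without $k$ costs $\Delta$, so

$$R^{\rm w}_T\ge\frac{\Delta T_0}4\gtrsim\frac{K\Delta}{\Delta^2+s\sigma^2/K}.\qquad∎$$

## C Analysis of Smoothed Pessimism

### C.1 Two Potentials

Fix an active set, a vector $L$ and $\gamma\ge5$. All indices and distributions below are restricted to the active set. Let $\lambda,q,p$ be as in Algorithm 1, and write

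$$d_i=L_i-\lambda=\gamma/\sqrt{q_i},\qquad W=\sum_iq_i^{3/2},\qquad U=\sum_i\sqrt{q_i}.$$

Define $\psi^{\rm E}(u)=\|u\|_{2/3}-1$ and $\psi^{\rm O}(u)=2(\sum_i\sqrt{u_i}-1)$. Both are nonnegative on distributions and vanish at point masses. For either choice of $\psi$, let $\Phi(L)=\min_u\{\langle u,L\rangle-\gamma\psi(u)\}$.

**Lemma C.1.**

(a) $\Phi^{\rm E}(L)=\lambda+\gamma$, the minimum is attained at $p$, and $\|p\|_{2/3}=1/W$.

(b) $\Phi^{\rm O}(L)\ge2\gamma+\mu-\sum_i\gamma^2/(L_i-\mu)$ for every $\mu<\min_iL_i$. Equality holds at $\mu=\lambda$, and the minimum is attained at $q$.

*Proof.* (a) Hölder's inequality gives

$$\sum_iu_i^{2/3}=\sum_i(u_i/\sqrt{q_i})^{2/3}q_i^{1/3}\le\Big(\sum_iu_i/\sqrt{q_i}\Big)^{2/3}.$$

Hence $\gamma\|u\|_{2/3}\le\langle u,L\rangle-\lambda$. At $u=p$, both sides equal $\gamma/W$.

(b) Sum the inequalities $(L_i-\mu)u_i-2\gamma\sqrt{u_i}\ge-\gamma^2/(L_i-\mu)$. They are equalities when $\mu=\lambda$ and $u=q$. ∎

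### C.2 Stability

Suppose that arm $j\sim q$ is drawn and some $x\in[0,1]$ is observed. Put $v=x/q_j$ and $L'=L+ve_j$.

**Lemma C.2 (Exploiter).** The quantity $g=p_jv-\Phi^{\rm E}(L')+\Phi^{\rm E}(L)$ satisfies $\mathbb Eg\le30\,\psi^{\rm E}(p)/\gamma$.

*Proof.* With one active arm, $g=0$. Assume there are at least two.

**Step 1: An exact identity.** Let $\lambda',q'$ correspond to $L'$, and put $\xi=\lambda'-\lambda$. By Lemma C.1(a), $g=p_jv-\xi$ and

$$0\le\xi\le p_jv\le\sqrt{q_j}/W .$$

Set $y_i=(v\,\mathbb I[i=j]-\xi)/d_i$. Then $q_i'=q_i(1+y_i)^{-2}$. Moreover, $0\le y_j\le1/(\gamma\sqrt{q_j})$, and $-1<y_i\le0$ for $i\ne j$. Since $q_i/d_i=Wp_i/\gamma$, we have $\sum_iq_iy_i=Wg/\gamma$.

Average the identity $(1+y)^{-2}-1+2y=y^2(3+2y)(1+y)^{-2}$ at $y=y_i$ with weights $q_i$. Both $q$ and $q'$ sum to one, so

$$2Wg/\gamma=\sum_iq_i'y_i^2(3+2y_i).$$

The term $i=j$ is at most $3q_jy_j^2$. Every other term is at most $3q_i'q_i\xi^2/\gamma^2$. With $\beta_j=q_j\max_{i\ne j}q_i/W^2$, this gives

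$$2Wg/\gamma\le3q_jy_j^2+3\beta_j/\gamma^2.\tag{5}$$

**Step 2: The sampled arm.** If $q_j<\frac12$, then $3q_jy_j^2\le3/\gamma^2\le6(1-q_j)/\gamma^2$.

If $q_j\ge\frac12$, then $\gamma\sqrt{q_j}\ge3$. Also $W\le\sqrt{q_j}$, so $p_j\ge q_j$. Using $q_jy_j=(W/\gamma)(g+(1-p_j)\xi)$, we get

$$3q_jy_j^2\le\frac3{\gamma\sqrt{q_j}}\cdot\frac W\gamma\big(g+(1-p_j)\xi\big)\le\frac{Wg}\gamma+\frac{3(1-q_j)}{\gamma^2}.$$

In both cases, (5) yields $g\le3(1-q_j+\beta_j)/(\gamma W)$.

**Step 3: Averaging.** Relabel so that $q_1\ge q_2\ge\cdots$. Then $p_1\ge q_1$, and

$$\sum_jq_j(1-q_j)\le2(1-q_1),\qquad q_1\beta_1=p_1^2\,\frac{q_2}{q_1}\le2(1-q_1),$$

$$\sum_{j\ne1}q_j\beta_j=\frac{q_1\sum_{j\ne1}q_j^2}{W^2}\le p_1(1-p_1)\le1-q_1 .$$

Thus $\mathbb Eg\le15(1-q_1)/(\gamma W)$. Finally, $1-q_1\le2(1-\sqrt{q_1})\le2(1-W)$, and $(1-W)/W=\psi^{\rm E}(p)$. ∎

**Lemma C.3 (Explorer).** The quantity $g=q_jv-\Phi^{\rm O}(L')+\Phi^{\rm O}(L)$ satisfies $\mathbb Eg\le5(U-1)/(2\gamma)$.

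*Proof.* Apply Lemma C.1(b) to $L'$ with $\mu=\lambda+x$, which is allowed because $d_i\ge5$. Put $z_i=v\,\mathbb I[i=j]-x$. Then $\sum_iq_iz_i=0$ and $d_i+z_i\ge\frac45d_i$. Hence

$$g\le\sum_i\Big(\frac{\gamma^2}{d_i+z_i}-\frac{\gamma^2}{d_i}\Big)=\sum_i\frac{q_iz_i^2}{d_i+z_i}\le\frac5{4\gamma}\Big(\frac{(1-q_j)^2}{\sqrt{q_j}}+\sum_{i\ne j}q_i^{3/2}\Big).$$

The average of the last bracket over $j\sim q$ is $\sum_i\sqrt{q_i}(1-q_i)\le2(U-1)$. ∎

### C.3 Proof of Theorem 4.1

Take $(\psi,w_t)$ to be either $(\psi^{\rm E},p_t)$ or $(\psi^{\rm O},q_t)$. Let $\Phi_t$ be the potential for $A_t$ and $\gamma_t$, with $A_0=A_1$ and $\gamma_0=0$. Then $\Phi_0(L_1)=0$. Let $g_t$ be the stability term of round $t$. Telescoping gives

$$\sum_{t\le\tau}\langle w_t,L_{t+1}-L_t\rangle=\Phi_\tau(L_{\tau+1})+\sum_{t\le\tau}\big(g_t+\Phi_{t-1}(L_t)-\Phi_t(L_t)\big).$$

Since $k\in A_\tau$, we have $\Phi_\tau(L_{\tau+1})\le L_{\tau+1,k}$. Since $w_t$ attains $\Phi_t(L_t)$ and is supported in $A_{t-1}$,

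$$\Phi_{t-1}(L_t)-\Phi_t(L_t)\le(\gamma_t-\gamma_{t-1})\psi(w_t)\le5\psi(w_t)/\sqrt t .$$

The event $\{t\le\tau\}$ is in $\mathcal F_{t-1}$, and $L_{t+1}-L_t$ has conditional mean $\ell_t$ on $A_t$. Taking expectations and applying Lemmas C.2 and C.3 gives (3) with constant $5+6$ and (4) with constant $10+\frac12$.

For the last claim, both $\|p_t\|_{2/3}$ and $\sum_i\sqrt{q_{t,i}}$ are at most $\sqrt{|A_1|}$. Sum over $t$ and apply Jensen's inequality. ∎

### C.4 Proof of Lemma 4.2

Let $N(x)=\sum_{i\ne\star}\min\{1,x^2/\Delta_i^2\}$ for $x>0$. Suppose $\rho(p)\le x$, and put $h=\sum_{i\ne\star}p_i^{2/3}$ and $c_i=\max\{1,\Delta_i/x\}$. By Hölder's inequality,

$$h^3\le\Big(\sum_{i\ne\star}p_ic_i\Big)^2\sum_{i\ne\star}c_i^{-2}\le4N(x)\le(2Zx)^2 .$$

Also $\psi^{\rm E}(p)\le(1+h)^{3/2}-1\le\frac32h\sqrt{1+h}$. Using $h^2\le h^3+\min\{1,h^2\}$, we obtain

$$\psi^{\rm E}(p)^2\le F(x)^2:=18N(x)+\tfrac94\min\{1,(2Zx)^{4/3}\}.$$

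Direct integration gives $\int_0^\infty F(x)^2x^{-2}\,dx=18\cdot2Z+\frac94\cdot8Z=54Z$.

If $\rho(p_t)=0$, then $p_t=e_\star$ and the $t$-th summand vanishes. Otherwise, for every $x\in[\rho(p_t),2\rho(p_t)]$, the summand is at most $[\kappa F(x)/\sqrt t-x/2]_+$. This interval has measure $\ln2$ under $dx/x$. Moreover, $\sum_{t\ge1}[\alpha/\sqrt t-\beta]_+\le\alpha^2/\beta$ for $\alpha,\beta>0$, by comparison with an integral. The whole sum is therefore at most

$$\frac1{\ln2}\int_0^\infty\sum_{t\ge1}\Big[\frac{\kappa F(x)}{\sqrt t}-\frac x2\Big]_+\frac{dx}x\le\frac{2\kappa^2}{\ln2}\cdot54Z\le156\kappa^2Z.\qquad∎$$

## D Analysis for the Dueling Setting

### D.1 Proof of Theorem 4.4

Algorithm 2 follows the protocol of Sec. 4.1 with $\ell_{t,j}=\frac12+\sum_ir_{t,i}G_{ij}$. By skew-symmetry, $\langle r_t,\ell_t\rangle=\frac12$ and $\ell_{t,\star}=\frac12-\rho(r_t)$. Consequently,

$$R^{\rm w}_T\le R:=\mathbb E\sum_{t\le T}\rho(r_t)=\mathbb E\sum_{t\le T}\langle r_t-e_\star,\ell_t\rangle .$$

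Add (3) and (4) with weights $1-a$ and $a$. This gives $R\le22\sqrt{KT}$.

Next, Cauchy–Schwarz gives $\sum_i\sqrt{q_{t,i}}-1\le\sum_{i\ne\star}\sqrt{q_{t,i}}\le\sqrt{Z\rho(q_t)}$. Writing $R=2R-R$, we get

$$R\le(1-a)\,\mathbb E\sum_{t\le T}\Big(\frac{22\psi^{\rm E}(p_t)}{\sqrt t}-\rho(p_t)\Big)+a\,\mathbb E\sum_{t\le T}\Big(22\sqrt{\frac{Z\rho(q_t)}t}-\rho(q_t)\Big).$$

Lemma 4.2 bounds the first sum by $c_0Z$, where $c_0=156\cdot22^2$. Each term of the second sum is at most $121Z/t$. Thus

$$R\le c_0Z+121\,aZ(1+\ln T).\tag{6}$$

This proves both weak regret bounds.

For the strong regret, put $Q=\mathbb E\sum_{t\le T}\rho(q_t)$, so that $R^{\rm s}_T=(R+Q)/2$. Part (i) follows from $aQ\le R$.

For (ii), let $a=0$. The entries of $G$ have absolute value at most $\frac12$, so

$$\langle q_t-e_\star,\ell_t\rangle=p_t^\top Gq_t+\rho(p_t)\ge p_{t,\star}\,\rho(q_t)-\frac{1-p_{t,\star}}2\ge\rho(q_t)-(1-p_{t,\star}).$$

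Since $1-p_{t,\star}\le\rho(p_t)/\Delta_{\min}$, inequality (4) gives

$$Q\le11\,\mathbb E\sum_{t\le T}\sqrt{Z\rho(q_t)/t}+R/\Delta_{\min}.$$

Writing $Q=2Q-Q$ yields $Q\le121Z(1+\ln T)+2R/\Delta_{\min}$. ∎

### D.2 Proof of Lemma 4.5

**The winner.** For $i=\star$, each score is a supermartingale with increments in $[-\frac12,\frac12]$. Fix $k\ge1$. By the maximal Azuma–Hoeffding inequality, a given subtest rejects at some $n\in[2^{k-1},2^k)$ with probability at most

$$\exp\big(-2\,b(2^{k-1})^2/2^k\big)=\big(K(k+1)\big)^{-2}.$$

Summing over $k$ and over the $D\le K$ subtests gives at most $1/K$.

**One subtest.** Suppose $B$ contains an arm that beats $i$ by at least $\sigma>0$. Let $\nu$ be the rejection time of the subtest, truncated at an arbitrary positive integer, and let $m=\mathbb E\nu$. Thm. 4.1 for the explorer gives

$$\sigma m-\mathbb ES(\nu)\le22\sqrt{|B|m}.$$

We have $S(\nu)\le b(\nu)+\frac12$. The function $b$ is concave on $[1,\infty)$, being the geometric mean of two positive concave functions. Hence $\sigma m\le22\sqrt{|B|m}+b(m)+\frac12$, and so

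$$\sigma^2m\lesssim|B|+\ln K+\ln\log_2(4m).$$

The crude bound $\ln\log_2(4m)\le2\sqrt m$ shows that $m\lesssim K/\sigma^4$. Substituting this back gives

$$m\lesssim\big(|B|+\ln K+\ln\ln(e/\sigma)\big)/\sigma^2.\tag{7}$$

By monotone convergence, (7) also holds without truncation.

**The whole test.** The subtest on $[K]$ receives at least half of the calls. So (7) gives $\mathbb E\tau_i\lesssim\iota K/\sigma_i^2$.

For the other bound, let $s$ attain the maximum defining $\omega_i$. Then $\sigma_{i,s}\ge\sigma_i/\sqrt K$. In the random order, the first of the $s$ strongest opponents of $i$ has expected position $(K+1)/(s+1)$. The first set $B_d$ containing it therefore has expected size $O(K/s)$. That subtest receives at least one of every $2D$ calls. Applying (7) conditionally on the order gives

$$\mathbb E\tau_i\lesssim D\,\frac{K/s+\iota\ln K}{\sigma_{i,s}^2}\lesssim\frac{\iota K\ln^2K}{\omega_i}.\qquad∎$$

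### D.3 Proof of Theorem 4.6

Call the period between two restarts a *phase*. Within a phase, each test uses its own randomness and its own duels. We may therefore generate the runs of the tests in advance, independently, and reveal them call by call. In particular, the $\tau_i$ are independent. By Lemma 4.5 and $\sigma_i\ge\Delta_i$,

$$V:=\sum_{i\ne\star}\Delta_i\,\mathbb E\tau_i\lesssim\iota K\sum_{i\ne\star}\Delta_i\theta_i\le\iota KZ .$$

Both duels of an iteration contain the exploiter's arm $I$, so the iteration costs at most $2\Delta_I$. Arm $i$ is the exploiter's arm at most $\tau_i$ times in a phase. The expected cost of a phase is thus at most $2V$.

For a second bound, let $\tau$ be the iteration in which $\star$ is deactivated, with $\tau=\infty$ if this never happens. Thm. 4.1 allows shrinking active sets and stopping times. So the derivation of (6) with $a=0$ applies to the first $\min\{\tau,n\}$ iterations, for every $n$. Letting $n\to\infty$, the iterations up to $\tau$ cost at most $2c_0Z$ in expectation.

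Later iterations occur only if $\tau_\star<\infty$. They cost at most $2\,\mathbb I[\tau_\star<\infty]\sum_{i\ne\star}\Delta_i\tau_i$. By independence, the expectation of this is at most $2V/K\lesssim\iota Z$.

A phase therefore costs $O(\min\{V,\iota Z\})$ in expectation. It ends only if $\tau_\star<\infty$, which has probability at most $\frac12$, and the next phase is a fresh copy. The total weak regret is thus at most twice the expected cost of one phase. ∎
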